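# A short proof of the exact test distributions under uniform-block covariance structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariance matrix is uniform-block when its variances and covariances depend only on the groups to which the variables belong. For normal populations with this structure, Yang, Chen and Wang showed that Geisser's information statistic is a sum of independent scaled $F$ variates and a Hotelling–Lawley trace. They also found the exact laws of four likelihood ratio statistics. We reprove the first result from two short identities. One expresses the estimated precision matrix directly through the sample covariance matrix, and the other gives the covariance of two linear functions of the data. The argument covers one or several populations, under the null and the alternative, at once. It needs no canonical form, no eigenvalue calculation and no appeal to Craig's theorem. The second identity also leads to short proofs of the four likelihood ratio laws.

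## 1. Introduction

Hotelling's test is unavailable when there are more variables than observations, but restrictions on the covariance matrix can restore exact inference. A classical restriction is intraclass symmetry [13], with one common variance and one common covariance. The *uniform-block structure* extends it to $K$ groups of variables. It has $K+K(K+1)/2$ parameters, however large the dimension $p$ may be.

Yang, Chen and Wang [14] give the exact distributions of six joint test statistics under this structure. We regard their Theorem 3, on Geisser's information statistics, as the main result. Their Theorems 1 and 2 are its companions for likelihood ratio tests (LRTs). We prove all three and keep their numbering. Their Theorem 4, an asymptotic bound for false discovery proportions, is a separate matter and is not treated here.

The proofs in [14] begin with a calculus for uniform-block matrices, including products, inverses, eigenvalues by induction on $K$, and a canonical form. Geisser's statistic is then analysed with Craig's theorem and the idempotency criterion for quadratic forms. This is done once for a single population and again, with Kronecker products, for several. The law of the first LRT rests on results quoted from [7].

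The structure has a long history. Votaw [11] studied it as compound symmetry. Geisser [5] introduced the information statistic and, as recounted in [14], derived its null law for $K\le2$ and outlined the general case. Morrison [8] returned to the general case. Szatrowski [10] examined when averaging entries yields maximum likelihood estimators. The closest earlier work is that of Arnold [3], who transformed testing problems with Geisser's pattern into products of unpatterned problems. Archakov and Hansen [2] gave an explicit parameter-free rotation for such matrices and derived the estimators in the rotated coordinates. The shortest earlier route we know to Theorem 3 combines these two papers with standard analysis of variance. The separation of block means from within-block contrasts, which we also use, belongs to this literature. Working with projectors in place of coordinates follows the tradition of Nelder [9].

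We make three simplifications. First, we invert the estimator by a single multiplication, using only the fact that it has the same block sums and traces as the sample covariance matrix. This replaces both the matrix calculus and the rotation. Second, we obtain the independence of all numerators and denominators in Geisser's statistic from one covariance identity, for any number of populations. Third, we read the LRT laws from the same identity, and we prove the beta products instead of quoting them.

Section 2 gives the inversion formula, Section 3 states the theorems, and Section 4 compares the proofs. Complete proofs are in the Appendix. A *projector* is a symmetric idempotent matrix, $\|\cdot\|$ is the Frobenius norm, and $N>0$ means that $N$ is positive definite. We write $\operatorname{sum}(\cdot)$ for the sum of the entries of a matrix and $J_n$ for the $n\times n$ matrix of ones. The law of $\|z\|^2$ for $z\sim N_a(\delta,I)$ with $\|\delta\|^2=\Omega$ is $\chi^2(a;\Omega)$. For independent $h\sim\chi^2(a;\Omega)$ and $e\sim\chi^2(b)$, we write
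$$
\frac{h/a}{e/b}\sim F(a,b;\Omega),\qquad \frac{e}{e+h}\sim\operatorname{Beta}_{\rm II}(b/2,a/2;\Omega).
$$

## 2. Uniform-block matrix and block averaging

Split $\{1,\dots,p\}$ into $K$ consecutive blocks of sizes $p_k\ge2$. Let $u_k\in\mathbb R^p$ be the indicator vector of block $k$, and put $r_k=p_k-1$ and $P=\operatorname{diag}(p_1,\dots,p_K)$.

**Definition 1** (uniform-block matrix). For $A=\operatorname{diag}(a_{11},\dots,a_{KK})$ and symmetric $B=(b_{kl})$, the associated *uniform-block matrix* is
$$
N[A,B]=\sum_k a_{kk}\operatorname{diag}(u_k)+\sum_{k,l}b_{kl}u_ku_l^\top .
$$

**Definition 2** (block averaging). For a symmetric $p\times p$ matrix $S$ with blocks $S_{kl}$, let $\mathcal A(S)$ be the uniform-block matrix that has the same sum as $S$ in every block and the same trace in every diagonal block.

These linear conditions have the unique solution
$$
b_{kl}=\frac{\operatorname{sum}(S_{kl})}{p_kp_l}\quad(k\ne l),\qquad
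b_{kk}=\frac{\operatorname{sum}(S_{kk})-\operatorname{tr}(S_{kk})}{p_kr_k},\qquad
a_{kk}=\frac{\operatorname{tr}(S_{kk})}{p_k}-b_{kk}.
$$
When $S$ is a sample covariance matrix, $\mathcal A(S)$ is therefore the estimator used in [14].

Let $C$ be the $K\times p$ matrix with rows $u_k^\top/p_k$, which takes block means. Let $\Pi_k=\operatorname{diag}(u_k)-u_ku_k^\top/p_k$ be the projector of rank $r_k$ that centres block $k$. Since $\Pi_ku_l=0$ for all $k$ and $l$, the definitions give, for $N=N[A,B]$,
$$
\sum_{k=1}^K\Pi_k+C^\top PC=I_p,\qquad \Pi_kC^\top=0,\qquad \Pi_k\Pi_l=0\ \ (k\ne l),\qquad N\Pi_k=\Pi_kN=a_{kk}\Pi_k. \tag{1}
$$

**Lemma 1** (inverse of a block average). *Let $S$ be symmetric, with $CSC^\top>0$ and $\operatorname{tr}(\Pi_kS)>0$ for $k=1,\dots,K$. Then $\mathcal A(S)>0$ and*
$$
\mathcal A(S)^{-1}=\sum_{k=1}^K\frac{r_k}{\operatorname{tr}(\Pi_kS)}\,\Pi_k+C^\top(CSC^\top)^{-1}C. \tag{2}
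$$

*Proof sketch.* Multiply the right side by $\mathcal A(S)$ and use (1). See Appendix A.1.

**Remark 1** (the plug-in precision matrix). The right side of (2) is uniform-block. If $\mathcal A(S)=N[A,B]$ and $\Delta=A+BP$, then $CSC^\top=\Delta P^{-1}$. The coefficient matrices of (2) are thus $A^{-1}$ and $(\Delta^{-1}-A^{-1})P^{-1}=-\Delta^{-1}BA^{-1}$. This is the form in which [14] defines its precision estimator.

## 3. Exact tests under uniform-block structures

Consider $M\ge1$ independent samples, the $m$th consisting of $n_m$ independent observations from $N_p(\mu^{(m)},\Sigma^{(m)})$ with $\Sigma^{(m)}>0$. Put
$$
n=\sum_m n_m,\qquad f_m=n_m/n,\qquad \nu=n-M,\qquad q=\max(M-1,1).
$$

**Scenario 1 (covariance structures).** The means are unrestricted. For $M=1$, hypothesis $H_1$ says that $\Sigma^{(1)}$ is uniform-block, and the alternative is unstructured. For $M>1$, every $\Sigma^{(m)}$ is uniform-block and $H_3$ says that they coincide.

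**Scenario 2 (mean structures).** The populations share a uniform-block covariance matrix. For $M=1$, hypothesis $H_2$ says that $\mu^{(1)}=\mu_0$. For $M>1$, hypothesis $H_4$ says that the means coincide.

We write $\Sigma=N[A,B]$ for the common covariance matrix in Scenario 2, and under the null hypotheses of Scenario 1.

**Scatter matrices.** Let $\bar X^{(m)}$ be the sample means and $\bar X=\sum_mf_m\bar X^{(m)}$. Let $W^{(m)}$ be the matrix of sums of squares and products of sample $m$ about its mean. Put $W=\sum_mW^{(m)}$ and
$$
H=\begin{cases}
n(\bar X-\mu_0)(\bar X-\mu_0)^\top,&M=1,\\[2pt]
\sum_m n_m(\bar X^{(m)}-\bar X)(\bar X^{(m)}-\bar X)^\top,&M>1.
\end{cases}
$$
Let $H_\mu$ be $H$ with each sample mean replaced by its expectation. The estimator of $\Sigma$ is $\widehat\Sigma=\mathcal A(W/\nu)$.

**Notation for the LRTs.** By (1), $\Sigma$ preserves the span of $u_1,\dots,u_K$. Take an orthonormal basis $\gamma_1,\dots,\gamma_K$ of this span consisting of eigenvectors of $\Sigma$. Put $\Pi_{K+k}=\gamma_k\gamma_k^\top$ and $r_{K+k}=1$. Then $\Pi_1,\dots,\Pi_{2K}$ are mutually orthogonal projectors with sum $I_p$, and
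$$
\Sigma=\sum_{j=1}^{2K}\lambda_j\Pi_j,\qquad \lambda_k=a_{kk}\ \text{ for }k\le K. \tag{3}
$$
Define
$$
d(T)=\prod_{j=1}^{2K}\left\{\frac{\operatorname{tr}(\Pi_jT)}{r_j}\right\}^{r_j},\qquad \Omega_j=\frac{\operatorname{tr}(\Pi_jH_\mu)}{\lambda_j}.
$$

In [14] the $\gamma_k$ are completed by Helmert contrasts to an orthogonal matrix $\Gamma$, and the results are written through the diagonal of $\Gamma T\Gamma^\top$. The diagonal entries for the contrasts of block $k$ add up to $\operatorname{tr}(\Pi_kT)$, and the entry for $\gamma_k$ is $\operatorname{tr}(\Pi_{K+k}T)$. This translates their formulas into ours.

The likelihood is maximized in [14] with $\Gamma$ held fixed, so that a structured covariance matrix ranges over (3) with free $\lambda_j>0$. We call the resulting statistics *fixed-$\Gamma$ LRT statistics*. Section 3.3 treats maximization over all uniform-block matrices.

### 3.1. Joint tests for covariance structures in Scenario 1

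**Theorem 1** (LRT statistics for covariance structures).

*(1) Let $M=1$ and $n>p$. The fixed-$\Gamma$ LRT statistic for $H_1$ satisfies $\Lambda_1^{2/n}=\det(W)/d(W)$. Under $H_1$,*
$$
\Lambda_1^{2/n}\sim\prod_{i=1}^{p-1}\beta_i\ \prod_{k=1}^K\prod_{i=1}^{r_k-1}\beta_{ik},\qquad
\beta_i\sim\operatorname{Beta}\Big(\frac{\nu-i}2,\frac i2\Big),\quad
\beta_{ik}\sim\operatorname{Beta}\Big(\frac\nu2,\frac i{r_k}\Big),
$$
*with all factors independent.*

*(2) Let $M>1$ and every $n_m\ge2$. The fixed-$\Gamma$ LRT statistic for $H_3$ satisfies $\Lambda_3^{2/n}=d(W/n)^{-1}\prod_md(W^{(m)}/n_m)^{f_m}$. Under $H_3$,*
$$
\Lambda_3^{2/n}\sim\Big(\prod_{m=1}^Mf_m^{f_m}\Big)^{-p}\prod_{j=1}^{2K}\prod_{m=1}^MD_{mj}^{\,r_jf_m},
$$
*where the vectors $(D_{1j},\dots,D_{Mj})$ are independent and Dirichlet with parameters $r_j(n_m-1)/2$, $m=1,\dots,M$.*

*Proof.* See Appendix A.2.

### 3.2. Joint tests for mean structures in Scenario 2

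We write $\Lambda$ and $G$ for the statistics that [14] calls $\Lambda_2$ and $G_2$ when $M=1$, and $\Lambda_4$ and $G_4$ when $M>1$.

**Theorem 2** (LRT statistics for mean structures). *Let $\nu\ge1$. The fixed-$\Gamma$ LRT statistic for $H_2$ or $H_4$ satisfies $\Lambda^{2/n}=d(W)/d(W+H)$. For arbitrary population means,*
$$
\Lambda^{2/n}\sim\prod_{j=1}^{2K}\Big\{\operatorname{Beta}_{\rm II}\Big(\frac{\nu r_j}2,\frac{qr_j}2;\Omega_j\Big)\Big\}^{r_j},\qquad
\Lambda^{-2/n}\sim\prod_{j=1}^{2K}\Big\{1+\frac q\nu F(qr_j,\nu r_j;\Omega_j)\Big\}^{r_j},
$$
*with independent factors in each product. Under the null hypothesis every $\Omega_j$ is zero.*

*Proof.* See Appendix A.2.

Recall that the *Hotelling–Lawley variate* $T_0^2(q,\nu;\Psi,\boldsymbol\Omega)$ is
$$
\nu\operatorname{tr}\Big\{\Big(\sum_{i=1}^\nu z_iz_i^\top\Big)^{-1}\sum_{i=1}^qy_iy_i^\top\Big\}. \tag{4}
$$
Here the $z_i$ and $y_i$ are independent normal $K$-vectors with covariance matrix $\Psi>0$, the $z_i$ have mean zero, and $\sum_iE(y_i)E(y_i)^\top=\boldsymbol\Omega$.

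**Theorem 3** (Geisser's information statistics). *Let $\nu\ge K$. Then $\widehat\Sigma>0$ almost surely. For arbitrary population means, the statistic $G=\operatorname{tr}(\widehat\Sigma^{-1}H)$ satisfies*
$$
G\sim\sum_{k=1}^Kqr_k\,F(qr_k,\nu r_k;\Omega_k)+T_0^2(q,\nu;\Psi,CH_\mu C^\top),
$$
*where $\Omega_k=\operatorname{tr}(\Pi_kH_\mu)/a_{kk}$, $\Psi=AP^{-1}+B$, and the $K+1$ summands are independent. For $M=1$ the last summand is Hotelling's $T^2$, with law*
$$
\frac{K(n-1)}{n-K}F(K,n-K;\Omega_0),\qquad \Omega_0=n(\mu^{(1)}-\mu_0)^\top C^\top\Psi^{-1}C(\mu^{(1)}-\mu_0).
$$
*Under $H_2$ or $H_4$ all noncentrality parameters vanish.*

*Proof sketch.* Lemma 1 gives
$$
G=\sum_{k=1}^K\nu r_k\frac{\operatorname{tr}(\Pi_kH)}{\operatorname{tr}(\Pi_kW)}+\nu\operatorname{tr}\{(CWC^\top)^{-1}CHC^\top\}. \tag{5}
$$
The numerators and denominators are functions of $2K+2$ uncorrelated pieces of the normal data matrix. The complete proof is in Appendix A.2.

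**Remark 2** (assumptions). Our conditions are slightly weaker than those of [14]. Blocks of size two are allowed throughout, and $n=M+K$ is allowed in Theorem 3 for every $M$. Positivity of the estimators is not assumed. Only Theorem 1(1) requires $n>p$.

**Remark 3** (misprints). The statements above correct three misprints in [14].

- In its Theorem 3(1), $\Omega_k$ lacks a factor $n$ for $k\le K$. To see that the factor is needed, take $K=1$ and $p=2$, when the first term of (5) is the squared paired $t$ statistic.
- In its Theorem 3(2), $\mathbf N^{-1/2}$ should be $\mathbf N^{1/2}$, as in its proof.
- In its formula for $\Lambda_4$, the sums over $j$ should contain $\mathbf V^{(m)}_{j,j}$, again as in its proof.

### 3.3. Likelihood ratios with unknown eigenvectors

For $K\ge2$ the vectors $\gamma_k$ depend on unknown parameters, so fixing $\Gamma$ restricts the model. The following complement removes that restriction and is not used in Theorems 1–3. The criterion for $H_1$ goes back to Votaw [11], and the product form to Arnold [3].

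**Proposition 1** (LRT statistics in the full model). *Assume $n>p$ for $H_1$, every $n_m>K$ for $H_3$, and $\nu\ge K$ for $H_2$ and $H_4$. The LRT statistics in the full uniform-block model are those of Theorems 1 and 2 with $d(T)$ replaced by*
$$
\det\mathcal A(T)=\det(P)\det(CTC^\top)\prod_{k=1}^K\left\{\frac{\operatorname{tr}(\Pi_kT)}{r_k}\right\}^{r_k}. \tag{6}
$$
*For $H_1$, the null law is that of Theorem 1(1) with $\beta_1,\dots,\beta_{K-1}$ deleted. In the other three laws, the factors with $j\le K$ are unchanged. Those with $j>K$, together with their constants, are replaced by one independent factor, the classical unstructured criterion computed from the $K$ block means.*

*Proof.* See Appendix A.2.

## 4. Discussion

Theorem 3 depends only on Lemmas 1 and 2, each proved in a few lines. Compared with [14], the argument dispenses with the block Hadamard calculus, Craig's theorem, the idempotency criterion and the separate multi-sample computation. It also makes the independence step complete. Craig's theorem, applied to forms whose matrices contain estimates, gives independence conditionally on $W$, and the independence of the estimates must still be shown. Lemma 2 gives both at once.

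The route through [2, 3] constructs a rotation and verifies the canonical form. It then derives the estimator in the new coordinates, identifies it with the entrywise averages, and applies normal linear model theory to each component. Lemma 1 replaces the first four steps by one multiplication, with no use of the likelihood. Lemma 2 replaces the last, because centring observations within samples and centring variables within blocks are the same operation applied to the two sides of the data matrix.

Eigenvectors enter only through the definition of the LRT statistics in [14]. Once those statistics are written in terms of projectors, three of the four laws follow from the same lemma by cancellation.

## Appendix. Technical proofs

### A.1. Proofs in Section 2

**Proof of Lemma 1.** Let $N=\mathcal A(S)=N[A,B]$. Both $CSC^\top$ and $\operatorname{tr}(\Pi_kS)=\operatorname{tr}(S_{kk})-\operatorname{sum}(S_{kk})/p_k$ depend only on block sums and traces. Hence
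$$
CNC^\top=CSC^\top,\qquad r_ka_{kk}=\operatorname{tr}(\Pi_kN)=\operatorname{tr}(\Pi_kS).
$$
By (1), $\Pi_kNC^\top=a_{kk}\Pi_kC^\top=0$, so $NC^\top=C^\top PCNC^\top=C^\top P(CSC^\top)$. Therefore $N$ times the right side of (2) equals $\sum_k\Pi_k+C^\top PC=I_p$. That right side is positive semidefinite and invertible, so it and its inverse $N$ are positive definite. ∎

### A.2. Proofs in Section 3

We use three elementary facts. Theorem 3 needs only the first.

- Jointly normal vectors that are pairwise uncorrelated are mutually independent.
- Independent $\chi^2(a_i)$ variates divided by their sum form a Dirichlet vector with parameters $a_i/2$, independent of the sum.
- The law of a bounded variable is determined by its integer moments.

**Lemma 2** (two-sided projections). *Let $X$ be an $n\times p$ matrix with independent normal rows of common covariance matrix $\Sigma>0$.*

*(1) For nonrandom $L_i$ and $N_i$, the matrices $L_iXN_i$ are mutually independent provided that, for each pair $i\ne i'$, either $L_iL_{i'}^\top=0$ or $N_i^\top\Sigma N_{i'}=0$.*

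*(2) If $L$ and $N$ are projectors and $\Sigma N=\lambda N$ with $\lambda>0$, then*
$$
\|LXN\|^2/\lambda\sim\chi^2\big(\operatorname{rank}L\cdot\operatorname{rank}N;\ \|LE(X)N\|^2/\lambda\big).
$$

**Proof.** The variables $v^\top Xg$ are jointly normal, and independence of the rows gives
$$
\operatorname{cov}(v^\top Xg,\ \tilde v^\top X\tilde g)=(v^\top\tilde v)(g^\top\Sigma\tilde g). \tag{7}
$$
In part (1), entries of different matrices are therefore uncorrelated. In part (2), $\|LXN\|^2=\sum(v^\top Xg)^2$, where $v$ and $g$ run through orthonormal bases of the ranges of $L$ and $N$. By (7), these variables $v^\top Xg$ are uncorrelated and have variance $\lambda$. ∎

From now on the rows of $X$ are the observations, with $\mu_0$ subtracted when testing $H_2$. Let $s_m\in\mathbb R^n$ be the indicator vector of sample $m$, and put
$$
R_m=\operatorname{diag}(s_m)-s_ms_m^\top/n_m,\qquad R=\sum_mR_m,\qquad
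Q=\begin{cases}J_n/n,&M=1,\\ I_n-R-J_n/n,&M>1.\end{cases}
$$
Then $R_1,\dots,R_M,Q$ are mutually orthogonal projectors of ranks $n_1-1,\dots,n_M-1,q$, and
$$
W^{(m)}=X^\top R_mX,\qquad H=X^\top QX,\qquad R_mE(X)=0,\qquad H_\mu=E(X)^\top QE(X).
$$
For projectors $L$ and $N$ we have $\operatorname{tr}(NX^\top LX)=\|LXN\|^2$. When the populations share $\Sigma$, Lemma 2 therefore shows that the variables
$$
e_{mj}=\frac{\operatorname{tr}(\Pi_jW^{(m)})}{\lambda_j}\sim\chi^2\big((n_m-1)r_j\big),\qquad
h_j=\frac{\operatorname{tr}(\Pi_jH)}{\lambda_j}\sim\chi^2(qr_j;\Omega_j) \tag{8}
$$
are mutually independent. Put $e_j=\sum_me_{mj}\sim\chi^2(\nu r_j)$. For $j\le K$, none of these variables involves the $\gamma_k$.

The next lemma is the usual maximization of a normal likelihood (see [1]). It is needed only for the LRTs.

**Lemma 3** (maximized likelihood). *Let $\mathcal S$ be a set of positive definite $p\times p$ matrices closed under positive scaling. Let $T$ be symmetric, and suppose that $T^*\in\mathcal S$ satisfies $\operatorname{tr}(V^{-1}T)=\operatorname{tr}(V^{-1}T^*)$ for all $V\in\mathcal S$. Then*
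$$
\max_{V\in\mathcal S}\ \det(V)^{-n/2}\exp\{-\operatorname{tr}(V^{-1}T)/2\}=\exp(-np/2)\det(T^*/n)^{-n/2}.
$$

**Proof.** Let $x_1,\dots,x_p>0$ be the eigenvalues of $V^{-1}T^*/n$. The function being maximized equals $\det(T^*/n)^{-n/2}\prod_i\{x_i\exp(-x_i)\}^{n/2}$. Each factor is largest at $x_i=1$, and $V=T^*/n$ attains this. ∎

**The formulas in Theorems 1 and 2.** With free means, the scatter matrix of sample $m$ about any candidate mean exceeds $W^{(m)}$ by a positive semidefinite matrix. Under $H_2$ or $H_4$, the total scatter matrix about any admissible mean exceeds $W+H$ in the same sense. Equality is attained in each case. Maximizing over the means thus leaves the function in Lemma 3 with $T=W$ or $T=W+H$. Under the alternative to $H_3$, it leaves a product of such functions with $(T,n)$ replaced by $(W^{(m)},n_m)$.

For the unstructured model take $T^*=T$. For model (3) take $T^*=\sum_j\{\operatorname{tr}(\Pi_jT)/r_j\}\Pi_j$, whose determinant is $d(T)$. The sample size conditions make these matrices positive definite almost surely. Dividing the maxima gives the stated formulas. It remains to find their laws.

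**Proof of Theorem 1.** (1) We use the Gram–Schmidt argument of Bartlett [4] and the classical moment calculation for a ratio of geometric to arithmetic means (compare [6]).

Choose an orthonormal basis $g_1,\dots,g_p$ such that $\{g_l:l\in\mathcal I_j\}$ spans the range of $\Pi_j$. Choose an orthonormal basis $v_1,\dots,v_\nu$ of the range of $R$. For $l\in\mathcal I_j$ put $w_l=(v_i^\top Xg_l/\sqrt{\lambda_j})_{i\le\nu}$. By (7), the $w_l$ are independent $N_\nu(0,I)$ vectors. Also $e_j=\sum_{l\in\mathcal I_j}\|w_l\|^2$. The $\lambda_j$ cancel from $\det(W)/d(W)$, leaving
$$
\Lambda_1^{2/n}=\det\big(w_l^\top w_{l'}\big)_{l,l'\le p}\Big/\prod_{j=1}^{2K}(e_j/r_j)^{r_j}.
$$

Write the squared distance from $w_{i+1}$ to the span of $w_1,\dots,w_i$ as $\beta_i\|w_{i+1}\|^2$. The Gram determinant is then $\prod_{i<p}\beta_i\prod_l\|w_l\|^2$. Given $w_1,\dots,w_i$, the components of $w_{i+1}$ orthogonal to and within their span have independent squared lengths, with laws $\chi^2(\nu-i)$ and $\chi^2(i)$. Hence $\beta_i$ has the stated beta law and is independent of $\|w_{i+1}\|^2$, and this pair is independent of $w_1,\dots,w_i$. All the $\beta_i$ and $\|w_l\|^2$ are therefore mutually independent, and
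$$
\Lambda_1^{2/n}=\prod_{i=1}^{p-1}\beta_i\prod_{k=1}^KY_k,\qquad Y_k=r_k^{r_k}\prod_{l\in\mathcal I_k}\frac{\|w_l\|^2}{e_k},
$$
is a product of independent factors.

The ratios in $Y_k$ form a Dirichlet vector with all parameters equal to $\alpha=\nu/2$. Write $r=r_k$ and $(x)_s=x(x+1)\cdots(x+s-1)$. Grouping the factors $r\alpha+t$ of $(r\alpha)_{rs}$ by the residue of $t$ modulo $r$ gives $(r\alpha)_{rs}=r^{rs}\prod_{i=0}^{r-1}(\alpha+i/r)_s$. So, for every positive integer $s$,
$$
E(Y_k^s)=\frac{r^{rs}\{(\alpha)_s\}^r}{(r\alpha)_{rs}}=\prod_{i=1}^{r-1}\frac{(\alpha)_s}{(\alpha+i/r)_s}=E\Big\{\Big(\prod_{i=1}^{r-1}\beta_{ik}\Big)^s\Big\}.
$$
Both variables are bounded, so their laws agree.

(2) Since $\sum_jr_j=p$,
$$
\frac{d(W^{(m)}/n_m)}{d(W/n)}=f_m^{-p}\prod_j\Big(\frac{e_{mj}}{e_j}\Big)^{r_j}.
$$
Raise this to the power $f_m$ and multiply over $m$. By (8), the ratios $D_{mj}=e_{mj}/e_j$ form the stated independent Dirichlet vectors. ∎

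**Proof of Theorem 2.** We have $d(W)/d(W+H)=\prod_j\{e_j/(e_j+h_j)\}^{r_j}$. Both representations now follow from (8) and the definitions of $\operatorname{Beta}_{\rm II}$ and $F$. Under the null hypothesis $H_\mu=0$. ∎

**Proof of Theorem 3.** By (1) and Lemma 2(1), the $2K+2$ matrices
$$
LXN,\qquad L\in\{Q,R\},\quad N\in\{\Pi_1,\dots,\Pi_K,C^\top\}, \tag{9}
$$
are mutually independent.

Let $z_i$ and $y_i$ be the vectors $CX^\top v$ as $v$ runs through orthonormal bases of the ranges of $R$ and $Q$, respectively. Then $CWC^\top=\sum_iz_iz_i^\top$ and $CHC^\top=\sum_iy_iy_i^\top$. By (7), these vectors are as in (4), with $\Psi=C\Sigma C^\top=AP^{-1}+B$ and $\boldsymbol\Omega=CH_\mu C^\top$. Since $\nu\ge K$, we have $CWC^\top>0$ almost surely. Also $\operatorname{tr}(\Pi_kW)=a_{kk}e_k>0$ almost surely. Lemma 1 with $S=W/\nu$ now gives $\widehat\Sigma>0$ and identity (5).

The summands of (5) are functions of disjoint pairs from (9), so they are independent. The $k$th summand is $\nu r_kh_k/e_k$, which has law $qr_kF(qr_k,\nu r_k;\Omega_k)$ by (8). The last summand is (4). Under the null hypothesis $H_\mu=0$.

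For $M=1$ it remains to recall the classical law of $T^2$. We include its proof by random rotation [12]. Multiplying all the vectors in (4) by $\Psi^{-1/2}$, we may assume that $\Psi=I_K$, and then $\|y_1\|^2\sim\chi^2(K;\Omega_0)$. Condition on $y_1$ and rotate it onto the last coordinate axis, which does not change the joint law of the $z_i$. If $Z$ is the matrix whose rows are the rotated $z_i$, then (4) equals $\nu\|y_1\|^2\{(Z^\top Z)^{-1}\}_{KK}$. The reciprocal of this matrix entry is the squared distance from the last column of $Z$ to the span of the other $K-1$ columns. Its conditional law is $\chi^2(\nu-K+1)$ whatever the value of $y_1$, so it is independent of $y_1$. Putting $\nu=n-1$ gives the stated $F$ law. ∎

**Proof of Proposition 1.** Lemma 1 with $S=V$ shows that the inverse of a positive definite uniform-block matrix $V$ is uniform-block. Thus $\operatorname{tr}(V^{-1}T)$ depends only on the block sums and traces of $T$, and Lemma 3 applies with $T^*=\mathcal A(T)$. This matrix is positive definite almost surely by Lemma 1 and the sample size conditions.

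On the range of $\Pi_k$, for $k\le K$, the matrix $\mathcal A(T)$ acts as the scalar $\operatorname{tr}(\Pi_kT)/r_k$. It preserves the span of the $u_k$, where it has the same quadratic form as $T$. Both the $\gamma_k$ and the rows of $P^{1/2}C$ are orthonormal bases of that span. The determinant of $\mathcal A(T)$ on the span is therefore $\det(\gamma_k^\top T\gamma_l)_{k,l}=\det(P)\det(CTC^\top)$, which proves (6).

In the proof of Theorem 1(1), take $g_k=\gamma_k$ for $k\le K$. Then
$$
\frac{\det\mathcal A(W)}{d(W)}=\frac{\det(w_k^\top w_l)_{k,l\le K}}{\prod_{k\le K}\|w_k\|^2}=\beta_1\cdots\beta_{K-1},
$$
so exactly these factors cancel. In the other three statistics, the determinants $\det(CTC^\top)$ combine into the unstructured criterion for the data $XC^\top$. By Lemma 2(1), $XC^\top$ is independent of $X\Pi_1,\dots,X\Pi_K$, which determine the remaining factors. ∎
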